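# Minimax Learning from Sufficient and Conditionally Independent Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view classifiers are often trained on labeled examples and then applied to all views of a new example. This work determines how much the additional views are worth in the binary model of Blum and Mitchell, where each of $m$ views determines the label through a known class and the views are independent given the label. For arbitrary classes and every sample size, we characterize the minimax expected error within a factor $e^m$, as the normalized density of a tensor product of one-inclusion graphs. We then prove that late fusion nearly attains it. Every VC class has a scoring rule, trained on its own view alone, such that adding the scores of the available views is minimax optimal up to one factor per view that is logarithmic in the VC dimension. For fixed nontrivial VC classes and $n$ examples of each label, the minimax error is $\Theta(n^{-\kappa})$. The exponent is an integer between $\lceil m/2\rceil$ and $m$, and we give a formula for it. The general learners need not be computationally efficient. For high-dimensional linear classifiers with a margin, one pass with one weight vector per view attains the optimal rate.

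**Keywords:** Classification; multi-view learning; minimax rates; late fusion; one-inclusion graph; one-pass.

## 1. Introduction

A recording has a sound track and a picture, and a patient has a scan and a laboratory report. In such tasks the views are available both for training and for prediction. A common practice, called *late fusion*, computes a score from each view and adds the scores. *Early fusion* instead concatenates the views and trains one classifier.

Zhu, Gao and Zhou (2015) proposed a one-pass algorithm that trains two linear classifiers under consistency constraints and predicts with the sum of their scores. They reported better accuracy than early fusion, treated two views as the general case, and asked about missing views. Their $O(\sqrt T)$ regret bound has the same order as the single-view bound, so it leaves the underlying questions open. By how much can several views reduce the error of supervised learning? Is anything lost by adding scores?

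In this paper, we answer these questions for the worst-case expected error, under the two assumptions of Blum and Mitchell (1998): each view is sufficient for the binary label, and the views are conditionally independent. Our main results are the following.

- For arbitrary classes, the minimax error with $m$ views is determined within a factor $e^m$ by the density of a tensor product of one-inclusion graphs (Theorem 5).
- Late fusion is optimal up to a factor $O(\log 2d)$ for each view of VC dimension $d$. A view's score does not depend on the other views or on their number, so the same scores are nearly optimal for every set of available views (Theorem 6).
- For fixed nontrivial VC classes, the minimax error is $\Theta(n^{-\kappa})$. The exponent is determined by two bits per view, namely whether each of two one-sided star numbers is finite (Theorem 7).

The value of a view thus depends on structure that the VC dimension does not record. Two views with axis-parallel rectangles give error $\Theta(n^{-2})$. Two views with halfplanes give only $\Theta(n^{-1})$, the rate of one view, whereas three give $\Theta(n^{-2})$. Section 6 studies learning in one pass and from few labels. Section 7 treats linear classifiers and separates late fusion from kernel methods on concatenated features.

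## 2. Related Work

Much of the theory of multi-view learning concerns unlabeled data. Co-training was analyzed under conditional independence by Blum and Mitchell (1998), Dasgupta et al. (2001) and Balcan and Blum (2010), and under weaker conditions by Balcan et al. (2005) and Wang and Zhou (2017). Rademacher and PAC-Bayes analyses of co-regularization and multi-view voting include Farquhar et al. (2005), Rosenberg and Bartlett (2007), Amini et al. (2009), Sun et al. (2017) and Hennequin et al. (2024). Those results save labels or bound the generalization gap, and do not determine the minimax error of given classes.

Another line of work studies fusion. When the distributions are known and conditionally independent, adding log-likelihood ratios is optimal (see Kittler et al., 1998). Huber and Strassen (1973) extended likelihood-ratio tests to certain composite hypotheses, and our scores play a similar role. It is also folklore that a vote of $m$ independent classifiers of error $\epsilon$ errs with probability at most $2^m\epsilon^{\lceil m/2\rceil}$. Rasooli and Narimani (2026) study minimax fusion with Gaussian observations. To our knowledge, no distribution-free characterization for general classes was known.

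The closest work in technique concerns a single view. Haussler et al. (1994) used one-inclusion graphs to obtain expected error $O(d/n)$. Daniely and Shalev-Shwartz (2014) and Asilis et al. (2024) showed that densities of these graphs characterize the optimal error, and Theorem 5 adapts their orientation and subsampling arguments. The star number is due to Hanneke and Yang (2015), and related one-sided quantities govern learning with one-sided error (Kivinen, 1995). Products of classes also appear in direct-sum problems (More et al., 2026), where each coordinate has its own label. Our main new tool is a decomposition of a one-inclusion graph into few pieces, each of which supplies both a score and a matching lower bound.

## 3. Preliminaries

Write $[m]=\{1,\dots,m\}$. An example is $(x^1,\dots,x^m;y)$, with $x^v\in\mathcal X_v$ and $y\in\{+1,-1\}$. View $v$ has a known class $\mathcal H_v$ of classifiers.

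To cover margins, we allow a classifier to be undefined at some points (Alon et al., 2021), and call a class *total* if this never happens. A labeling of finitely many points is *realizable* if some classifier is defined on all of them and gives these labels. The VC dimension $d_v$ is the largest number of points on which all labelings are realizable. We assume measurability as usual.

**Assumption 1** For each $v$ there is $h_v\in\mathcal H_v$ with $h_v(x^v)=y$ almost surely.

**Assumption 2** The views $x^1,\dots,x^m$ are independent given $y$.

Both assumptions are in force unless stated otherwise. We also take every class to be *nontrivial*: there are three points on which both $(+,-,+)$ and $(+,-,-)$ are realizable. For any other class, one example of each label determines all further labels, and the error is zero.

Training data come in independent *rounds*, each consisting of one positive and one negative example drawn independently. View $v$ is observed in a fixed set of $n_v\ge1$ rounds. The *risk* of a possibly randomized learner is

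$$\max_{y\in\{+1,-1\}}\Pr[\text{the prediction is wrong}\mid\text{the test label is }y],$$

where the probability includes the training data. The *minimax risk* $R$ is the infimum over learners of the supremum of the risk over distributions satisfying Assumptions 1 and 2. We write $R(n)$ when all $n_v=n$.

Rounds are only a convenience. Suppose that $T$ examples are i.i.d. with a fixed $\Pr[y=+1]=\pi\in(0,1)$. They can be simulated from $T$ rounds. Conversely, reading them in pairs and keeping the pairs with different labels produces rounds. For large $T$, the minimax expected error in the i.i.d. model therefore lies between $\min(\pi,1-\pi)R(T)$ and $R(\lfloor\pi(1-\pi)T/4\rfloor)+e^{-\Omega(T)}$.

The *density* of a finite graph is the maximum of $|E|/|V|$ over its nonempty subgraphs $(V,E)$, and is zero if there are no edges. We use two known facts.

**(F1)** A set $V\subseteq\{\pm1\}^k$ of VC dimension at most $d$ contains at most $d|V|$ unordered pairs at Hamming distance one (Haussler et al., 1994).

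**(F2)** In a graph of density $\mu$, every edge can divide a unit weight between its endpoints so that each vertex receives at most $\mu$ in total. This is the fractional form of Hall's theorem.

## 4. Late Fusion Framework

Fix a class $\mathcal H$ and a multiset $z$ of $2n+1$ points, which we call entries. We define a bipartite graph $G(z)$. Its *positive vertices* are the realizable labelings of $z$ with exactly $n+1$ positive entries. Its *negative vertices* are those with exactly $n+1$ negative entries. Two labelings are adjacent if they differ in exactly one entry. Thus $G(z)$ consists of the two middle layers of the one-inclusion graph. All choices made below for $G(z)$ are fixed once for each multiset.

In each view, the training points and the test point form such a multiset. If only one label of the test point is realizable together with the training labels, that label is *forced*. If both are, the two labelings form an edge, called the *test edge*. Our task is to give this edge a score.

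For positive integers $a,b$, an *$(a,b)$-core* is a nonempty subgraph in which all positive vertices have degree at least $a$ and all negative vertices have degree at least $b$. This is the usual bipartite version of the cores of Seidman (1983). Define the *profile*

$$\Lambda_n(\mathcal H)=\{(a,b):\ G(z)\text{ has an }(a,b)\text{-core for some }z\text{ of size }2n+1\}.$$

Say that a finite nonempty set $\Lambda$ of pairs of positive integers *covers* a bipartite graph $G$ if it is closed under decreasing either coordinate and contains every $(a,b)$ for which $G$ has an $(a,b)$-core. The profile contains $(1,1)$ by nontriviality, and it covers every $G(z)$.

Let $\Lambda$ cover $G$. For a pair of positive integers $(\alpha,\beta)\notin\Lambda$, we can *peel* $G$ as follows. Repeatedly delete a positive vertex of current degree less than $\alpha$, or a negative vertex of current degree less than $\beta$, and let it *take* its remaining edges. This exhausts $G$, since there is no $(\alpha,\beta)$-core.

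Put $D=\max\{t:(t,t)\in\Lambda\}$ and $\ell=\lfloor\log_2D\rfloor$. For $0\le i\le\ell$, put

$$A_i=\max\{a:(a,2^i)\in\Lambda\},\qquad B_i=\max\{b:(2^i,b)\in\Lambda\}.$$

None of the following pairs belongs to $\Lambda$:

$$(2^0,B_0+1),\dots,(2^\ell,B_\ell+1),\ (2^{\ell+1},2^{\ell+1}),\ (A_\ell+1,2^\ell),\dots,(A_0+1,2^0).\tag{1}$$

Number them $0,\dots,J$, where $J=2\ell+2$, and peel $G$ afresh for each. The *level* of an edge is the first index at which its positive endpoint takes it. Positive vertices take nothing at index $0$, and negative vertices take nothing at index $J$. Hence every edge has a level in $[J]$. To the levels we attach the following members of $\Lambda$:

$$(a_{i+1},b_{i+1})=(2^i,B_i),\qquad (a_{J-i},b_{J-i})=(A_i,2^i),\qquad 0\le i\le\ell.\tag{2}$$

These pairs depend only on $\Lambda$. Algorithm 1 uses $a_j/b_j$ in place of a likelihood ratio.

> **Algorithm 1** Late Fusion by Cores
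>
> **Input**: The training data of each view, and a test example with a nonempty set $S$ of views.
>
> **Output**: A label.
>
> **Process**:
>
> 1. For each $v\in S$, form the multiset $z_v$ of training points and the test point.
> 2. If a label $y$ is forced in view $v$, set $f_v=y\cdot\infty$.
> 3. Otherwise, find the level $j$ of the test edge in $G(z_v)$, using $\Lambda=\Lambda_{n_v}(\mathcal H_v)$, and set $f_v=\ln(a_j/b_j)$.
> 4. Predict $+1$ if $\sum_{v\in S}f_v\ge0$, and $-1$ otherwise.

Forced labels are almost surely correct, so opposite infinities do not occur. On inputs that violate Assumption 1, the prediction may be arbitrary.

## 5. Theoretical Study

### 5.1. Auxiliary Lemmas

**Lemma 1** *Let $\Lambda$ cover $G$. Each positive vertex lies in at most $2a_j$ edges of level $j$, and each negative vertex in at most $2b_j$. Moreover, $J\le2\log_2(2D)$ and $\sum_j\min(a_j,b_j)\le4D$.*

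**Proof** Let $(\alpha_j,\beta_j)$ be pair $j$ in Eqn. (1). An edge of level $j$ is taken by its positive endpoint at index $j$, and by its negative endpoint at index $j-1$. The two degrees within level $j$ are therefore at most $\alpha_j-1$ and $\beta_{j-1}-1$. These bounds equal $(2^{i+1}-1,B_i)$ for $j=i+1$, and $(A_i,2^{i+1}-1)$ for $j=J-i$. Comparison with Eqn. (2) proves the first claim. Finally, $J=2\ell+2$ and $\sum_j\min(a_j,b_j)\le2\sum_{i\le\ell}2^i\le4D$. ■

**Lemma 2** *In one view, condition on the test label $y$, the multiset $z$ and its true labeling $u$. Then $u$ is a vertex of $G(z)$ of sign $y$, and each edge at $u$ is the test edge with probability $1/(n+1)$. With the remaining probability, the label $y$ is forced.*

**Proof** The $n+1$ points with label $y$ are i.i.d., so the test point is a uniformly random one of these entries. The edges at $u$ correspond exactly to those of these entries whose flip leaves the labeling realizable. ■

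A *positive star of size $k$* consists of points $p,q,x_1,\dots,x_k$ with two properties. The labeling that makes $q$ negative and all other points positive is realizable, and it remains realizable when any one $x_i$ is flipped. Let $s^+$ be the supremum of such $k$. Define $s^-$ by exchanging the signs. Nontriviality says that $s^+,s^-\ge1$.

**Lemma 3** *For a class of VC dimension $d$, every $(a,b)\in\Lambda_n$ satisfies*

$$\min(a,b)\le2d,\qquad\max(a,b)\le n+1,\qquad a\le s^++1,\qquad b\le s^-+1.$$

*Conversely, $\Lambda_n$ contains $(\min(s^+,n),1)$ and $(1,\min(s^-,n))$.*

**Proof** An $(a,b)$-core has $|E|\ge\min(a,b)|V|/2$, so (F1) gives the first bound. All degrees are at most $n+1$. A positive vertex of degree at least $a$ has $a$ individually flippable positive entries. Taking one of them as $p$ and any negative entry as $q$ gives a positive star of size $a-1$.

Conversely, take a positive star of size $k\le n$. Repeat $p$ exactly $n+1-k$ times and $q$ exactly $n$ times. The star becomes a $(k,1)$-core. The claims for $s^-$ are symmetric. ■

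For a nonempty set $S$ of views, define

$$\Phi_S=\max\Big\{\min\Big(\prod_{v\in S}a_v,\ \prod_{v\in S}b_v\Big):\ (a_v,b_v)\in\Lambda_{n_v}(\mathcal H_v)\text{ for }v\in S\Big\}.\tag{3}$$

Call a single-view learner a *$K$-scorer* if it has the following properties. It returns either a label, which is almost surely correct, or a pair $(a,b)\in\Lambda_n$. Further, there are numbers $k(a,b)\ge0$ of total at most $K$ such that, for every distribution satisfying Assumption 1,

$$\Pr[(a,b)\mid y=+1]\le\frac{k(a,b)\,a}{n+1},\qquad\Pr[(a,b)\mid y=-1]\le\frac{k(a,b)\,b}{n+1}.$$

As in Algorithm 1, a label has an infinite score of its sign, and a pair has score $\ln(a/b)$.

**Lemma 4** *If each $v\in S$ uses a $K_v$-scorer with independent internal randomness, the sign of the total score has risk at most $\Phi_S\prod_{v\in S}K_v/(n_v+1)$.*

**Proof** Let $y=+1$. An error requires every view to return a pair, with $\prod a_v<\prod b_v$. For such a tuple of pairs, $\prod a_v\le\Phi_S$. By independence, the tuple has probability at most $\Phi_S\prod k_v(a_v,b_v)/(n_v+1)$. Summing over tuples gives the bound. For $y=-1$, an error requires $\prod b_v\le\prod a_v$, and the same argument applies. ■

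### 5.2. The Minimax Risk

The *tensor product* of bipartite graphs has the tuples of positive vertices on one side and the tuples of negative vertices on the other. Two tuples are adjacent if they are adjacent in every coordinate. Let $\mu$ be the largest density of $G(z_1)\otimes\dots\otimes G(z_m)$, where $z_v$ ranges over multisets of $2n_v+1$ points of $\mathcal X_v$. The maximum exists because only finitely many graphs occur up to isomorphism.

**Theorem 5** *Under Assumptions 1 and 2, for arbitrary classes and all $n_v\ge1$,*

$$\frac{e^{-m}\mu}{\prod_v(n_v+1)}\ \le\ R\ \le\ \frac{\mu}{\prod_v(n_v+1)}.$$

**Proof** For the upper bound, fix a division of weights as in (F2) for every tensor product. If some view forces a label, predict it. Otherwise, the test edges form an edge of the product. Reject one of its endpoints, each with probability equal to its share of this edge, and predict the sign of the other.

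Condition on the test label and all labeled multisets, and hence on the true vertex $u$. By Lemma 2 and Assumption 2, each edge at $u$ occurs with probability $1/\prod(n_v+1)$. The error probability is the total weight received by $u$ divided by $\prod(n_v+1)$. This proves the upper bound.

For the lower bound, take a subgraph $(V,E)$ of a tensor product with $|E|=\mu|V|$. Each vertex $u=(u_1,\dots,u_m)$ defines a distribution $P_u$ satisfying both assumptions: given $y$, the views are independent, and view $v$ is uniform on the entries of $z_v$ that $u_v$ labels $y$.

Consider an edge with positive endpoint $u$ and negative endpoint $w$, which differ at entry $i_v$ in view $v$. Let $F$ be the event that, in every view, the test entry is $i_v$ and no training draw selects $i_v$. Under $P_u$ with test label $+1$, and also under $P_w$ with test label $-1$, this event has probability

$$c=\prod_v\frac1{n_v+1}\Big(\frac{n_v}{n_v+1}\Big)^{n_v}\ge\frac{e^{-m}}{\prod_v(n_v+1)}.$$

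Given $F$, the learner's input has the same law in both cases. Indeed, the test point is fixed, and the training draws of each label are uniform on the other entries with that label, where $u$ and $w$ agree. The correct answers are opposite, so the two probabilities of an error together with $F$ add up to $c$.

Different edges at one vertex have different tuples of test entries, so their events are disjoint. The risks under the distributions $P_u$, $u\in V$, therefore sum to at least $c|E|$. One of them is at least $c\mu$. ■

### 5.3. Near-Optimality of Late Fusion

The learner of Theorem 5 treats all views jointly. We now show that little is gained by doing so. Let $R_S$ be the minimax risk when only the views in $S$ are present at test time, while all views may be used in training.

**Theorem 6** *Let all $d_v$ be finite. Under Assumptions 1 and 2, for every nonempty $S\subseteq[m]$,*

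$$\frac{\Phi_S}{2}\prod_{v\in S}\frac1{e(n_v+1)}\ \le\ R_S\ \le\ \text{worst-case risk of Algorithm 1}\ \le\ \Phi_S\prod_{v\in S}\frac{4\log_2(4d_v)}{n_v+1}.\tag{4}$$

*In particular, Algorithm 1 is within a factor $2\prod_{v\in S}11\log_2(4d_v)$ of the minimax risk, for all sample sizes and all $S$. Under Assumption 1 alone, its risk is at most $\sum_{v\in S}16d_v/(n_v+1)$.*

**Proof** A tensor product of $(a_v,b_v)$-cores is an $(A,B)$-core, with $A=\prod a_v$ and $B=\prod b_v$. It satisfies $|V|\le|E|(1/A+1/B)$, so its density is at least $\min(A,B)/2$. Theorem 5 for the views in $S$ now gives the lower bound. Training data from the other views do not help, since we can fix their distributions and let the learner simulate them.

By Lemmas 1 and 2, the test edge of one view has level $j$ with probability at most $2a_j/(n+1)$ given $y=+1$, and at most $2b_j/(n+1)$ given $y=-1$. These bounds hold for every $z$, and the pairs $(a_j,b_j)$ do not depend on $z$. Each view therefore uses a $2J$-scorer. Lemma 3 gives $D\le2d_v$, so $2J\le4\log_2(4d_v)$. Lemma 4 proves the upper bound.

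For the last claim, an error requires $yf_v\le0$ in some view. A level with such a score has probability at most $2\min(a_j,b_j)/(n_v+1)$. By Lemma 1, these probabilities sum to at most $8D/(n_v+1)\le16d_v/(n_v+1)$. A union bound over the views needs no independence. ■

### 5.4. The Exponent of the Learning Curve

Let $I^+=\{v:s_v^+=\infty\}$ and $I^-=\{v:s_v^-=\infty\}$.

**Theorem 7** *Fix nontrivial classes of finite VC dimension. Under Assumptions 1 and 2, $R(n)=\Theta(n^{-\kappa})$, where*

$$\kappa=m-\min\Big\{|I^+|,\ |I^-|,\ \big\lfloor|I^+\cup I^-|/2\big\rfloor\Big\}.\tag{5}$$

*Algorithm 1 attains this rate. The constants depend only on $m$ and the classes.*

**Proof** Let $r$ be the minimum in Eqn. (5). By Hall's theorem, $r$ is the largest integer for which $I^+$ and $I^-$ have disjoint subsets of size $r$. By Eqn. (4), it suffices to show that $\Phi_{[m]}=\Theta(n^r)$.

Choose the pair $(n,1)$ on the first subset, $(1,n)$ on the second, and $(1,1)$ elsewhere. Lemma 3 permits these choices, and so $\Phi_{[m]}\ge n^r$.

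Conversely, let $C$ exceed every $2d_v$ and every finite $s_v^\pm+1$. For any choice of pairs, Lemma 3 shows that $\{v:a_v>C\}\subseteq I^+$ and $\{v:b_v>C\}\subseteq I^-$, and that these two sets are disjoint. One of them has at most $r$ elements. The corresponding product is at most $C^m(n+1)^r$. ■

For two views this is a dichotomy. The rate is $n^{-1}$ if one view has $s^+=\infty$ and the other has $s^-=\infty$. It is $n^{-2}$ otherwise. Three classes illustrate the formula.

- **Thresholds** on the line have $s^+=s^-=1$.
- **Axis-parallel rectangles** in the plane, positive inside, have $s^+\le4$, since a flippable positive point is a strict extreme in some coordinate. They have $s^-=\infty$, since the rectangle spanned by the origin and $(i,k+1-i)$, $i\in[k]$, contains none of the other such points.
- **Halfplanes** have $s^+=s^-=\infty$, by Lemma 3 and the construction in Theorem 11.

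Two rectangle views thus give $n^{-2}$, while a rectangle view with a complement-of-rectangle view gives $n^{-1}$. Using $2r$ halfplane views and $m-2r$ threshold views realizes every integer exponent from $\lceil m/2\rceil$ to $m$.

### 5.5. A Spectral Formula

With one view, the risk is governed by the density of $G(z)$. For symmetric classes and an even number of views, the spectral radius takes its place. The next result also avoids paying a logarithm for every view.

**Theorem 8** *Let $m$ be even, and let all views use one class that is closed under negation. Let $\lambda$ be the largest spectral radius of $G(z)$ over multisets of size $2n+1$. Under Assumptions 1 and 2,*

$$\frac{1}{8(2+m\log_2(n+1))^2}\Big(\frac{\lambda}{e(n+1)}\Big)^m\le R(n)\le\Big(\frac{\lambda}{n+1}\Big)^m,$$

*and a sum of single-view scores attains the upper bound.*

**Proof** On each component of $G(z)$, take a positive Perron eigenvector $\varphi$. Give the score $f=\ln(\varphi(u)/\varphi(w))$ to the edge with positive endpoint $u$ and negative endpoint $w$. Forced labels keep their infinite scores. Lemma 2 and the eigenvector equation give $\mathbb E[e^{-yf}\mid y]\le\lambda/(n+1)$. Independence and Markov's inequality prove the upper bound.

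For the lower bound, take $G(z)$ attaining $\lambda$, and let $\Gamma$ be its tensor power of order $m/2$. The biadjacency matrix of $\Gamma$ has norm $\lambda^{m/2}$, and the degrees are at most $(n+1)^{m/2}$. Apply Lemma 1, with $\Lambda$ the set of pairs for which $\Gamma$ has a core. There are $J\le2+m\log_2(n+1)$ levels.

The matrix of level $j$ has row sums at most $2a_j$ and column sums at most $2b_j$, so its norm is at most $2\sqrt{a_jb_j}$. By the triangle inequality, $\Gamma$ has an $(a,b)$-core with $ab\ge\lambda^m/(4J^2)$. Negation exchanges the two sides of $\Gamma$, so it also has a $(b,a)$-core. Hence $\Gamma\otimes\Gamma$ has density at least $ab/2$, and Theorem 5 completes the proof. ■

The passage from a large eigenvalue to a dense subgraph, at a logarithmic cost, is in the spirit of Bilu and Linial (2006).

## 6. One Pass and Few Labels

Algorithm 1 stores its sample. For many classes this can be avoided by combining Lemma 4 with two classical devices, the closure algorithm (Helmbold et al., 1990) and random stopping of an online learner (Helmbold and Warmuth, 1995). A class has *mistake bound $L$* if some deterministic online learner makes at most $L$ mistakes on every realizable sequence.

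**Theorem 9** *In the setting of Theorem 7, suppose that every class is total and has either $\min(s^+,s^-)<\infty$ or a finite mistake bound. Then risk $O(n^{-\kappa})$ is attained in one pass, storing a number of examples that does not depend on $n$.*

**Proof** By Lemma 4 and the proof of Theorem 7, it suffices to construct an $O(1)$-scorer for each view.

Suppose that $s^+<\infty$. Store the first negative point $q$ and a set $C$ of positive points. Let $\mathcal V(C)$ be the set of classifiers that are negative at $q$ and positive on $C$. Add each new positive point to $C$, and then delete points one at a time as long as $\mathcal V(C)$ is unchanged. Every remaining point is individually flippable, so $|C|\le s^++1$. Moreover, $\mathcal V(C)$ is the same as if all positive points had been kept.

*Certify* a test point as positive if all of $\mathcal V(C)$ labels it so. Certificates are correct, because the target lies in $\mathcal V(C)$. Among $n+1$ positive points, those not certified by the others are individually flippable, so there are at most $s^++1$ of them. By exchangeability, a positive test point is uncertified with probability at most $(s^++1)/(n+1)$. If $s^-<\infty$, certify negative points in the same way.

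Return the certified label when there is one. Otherwise return $(1,1)$ if both star numbers are finite, $(1,n)$ if only $s^+$ is finite, and $(n,1)$ if only $s^-$ is finite. In each case the pair lies in $\Lambda_n$ by Lemma 3. Since $1\le2n/(n+1)$, this is an $O(1)$-scorer.

If both star numbers are infinite, use the online learner with mistake bound $L$. In each round in which its current hypothesis errs, store one misclassified example and give it to the learner. This happens at most $L$ times, even if a further round is appended. For either label, the expected errors of the hypotheses after $0,\dots,n$ rounds thus sum to at most $L$. Stopping after a uniformly random number of rounds in $\{0,\dots,n\}$ gives risk at most $L/(n+1)$. Return $(n,1)$ when this hypothesis predicts $+1$, and $(1,n)$ otherwise. This is again an $O(1)$-scorer. ■

The exponent also survives the removal of almost all labels. The first step of the proof is the agreement argument of Balcan and Blum (2010). This learner is not one-pass.

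**Theorem 10** *In the setting of Theorem 7, let the classes be total, let $m\ge2$, and let both labels have probability $1/2$. From $T$ unlabeled examples and $2m-1$ labeled examples, one can attain expected error $O((\log T/T)^\kappa)$. Even if all examples are labeled, the minimax error is $\Omega(T^{-\kappa})$.*

**Proof** The lower bound follows from Theorem 7 and Section 3. For the upper bound, let $T$ be large. Choose $g_1\in\mathcal H_1$ and $g_2\in\mathcal H_2$ that agree on the first half of the unlabeled data and label between $1/4$ and $3/4$ of it positively. By the VC bounds (Blumer et al., 1989), the following hold except with probability $O(T^{-m})$. The target pair qualifies, the chosen pair disagrees with probability at most $\epsilon=C\log T/T$, and $\Pr[g_1=+1]\in[1/8,7/8]$.

Fix $y$ and put $p_v=\Pr[g_v=+1\mid y]$. Assumption 2 gives

$$\min(p_1,1-p_1)\le p_1(1-p_2)+p_2(1-p_1)\le2\epsilon.$$

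So, given either label, $g_1$ is constant except with probability $2\epsilon$. The two constants differ once $2\epsilon<1/8$. Hence one of $\pm g_1$, say $g$, has error at most $2\epsilon$. A majority over the labeled examples selects it except with probability at most $4^m(2\epsilon)^m$.

Label the second half by $g$, and form $\lfloor T/8\rfloor$ rounds from the first examples of each label. There are enough examples except with probability $e^{-\Omega(T)}$. The law of an example given that $g$ outputs $y$ is within total variation distance $4\epsilon$ of its law given true label $y$. We can therefore couple these rounds with correctly distributed ones, so that each round differs independently with probability at most $8\epsilon$. By a Chernoff bound, at most $k=\lceil C'\log T\rceil$ rounds differ, except with probability $T^{-m}$.

Split the rounds into $4k$ blocks of size $n=\Theta(T/\log T)$. Run Algorithm 1 on each block and take a majority vote. If the vote is wrong and at most $k$ rounds differ, then at least $k$ of the predictions from the coupled correct blocks are wrong. By Markov's inequality, this has probability at most four times the risk of one block, which is $O(n^{-\kappa})$. Since $\kappa\le m$, the failure probabilities above are also $O((\log T/T)^\kappa)$. ■

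## 7. Linear Classifiers

We now return to the linear classifiers of Zhu et al. (2015). The *$\gamma$-margin class* on the unit ball of $\mathbb R^d$ consists of the classifiers $\operatorname{sign}\langle w,x\rangle$ with $\|w\|\le1$, defined where $|\langle w,x\rangle|\ge\gamma$. The profile shows that the folklore voting bound cannot be improved in the following cases.

**Theorem 11** *Let all views use one of the following classes:*

*(a) affine halfspaces in $\mathbb R^d$ with $d\ge2$, where we put $k=\lfloor d/2\rfloor$ and $L=d+1$;*

*(b) the $\gamma$-margin class with $\gamma^2\le1/10$ and $d\ge2n+1$, where we put $k=\lfloor1/(10\gamma^2)\rfloor$ and $L=1/\gamma^2$.*

*Under Assumptions 1 and 2, for $n\ge k$,*

$$\Big(\frac{k}{2e^2(n+1)}\Big)^{\lceil m/2\rceil}\le R(n)\le\Big(\frac{4L}{n+1}\Big)^{\lceil m/2\rceil}.$$

*For the margin class, in any dimension, the upper bound is attained in one pass with one weight vector per view.*

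**Proof** Each view has a learner of risk at most $L/(n+1)$. In case (a), use Theorem 5 with one view and (F1). In case (b), use the Perceptron, whose mistake bound is $1/\gamma^2$ (Novikoff, 1962), with the random stopping of Theorem 9. Run these learners independently and take a vote. An error requires $\lceil m/2\rceil$ wrong votes, and a union bound over at most $2^m$ sets of views gives the upper bound.

For the lower bound, we find points $q,x_1,\dots,x_{n+k}$ with the following property. For every $U\subseteq[n+k]$ with $|U|\le k$, the labeling whose negative points are exactly $q$ and the $x_i$ with $i\in U$ is realizable.

In case (a), work in the first $2k$ coordinates, and take $x_t=(t,t^2,\dots,t^{2k})$ and $q=(0,\dots,0,-M)$. The monic polynomial

$$t^{2(k-|U|)}\prod_{i\in U}(t-i)^2-\tfrac12$$

defines an affine function that is negative at $x_t$ for $t\in U$ and positive at every other $x_t$. For large $M$, all these functions are negative at $q$.

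In case (b), take orthonormal vectors $e_0,\dots,e_{n+k}$ and put

$$x_i=\frac{e_0+e_i}{\sqrt2},\qquad q=-\frac{e_0}{\sqrt2},\qquad w_U=\sqrt2\gamma\Big(e_0-2\sum_{i\in U}e_i\Big).$$

Then $\|w_U\|^2\le2\gamma^2(1+4k)\le1$, and all scores equal $\pm\gamma$ with the required signs.

Now repeat $q$ exactly $n+1-k$ times. The labelings with $|U|=k-1$ and $|U|=k$ form an $(n+1,k)$-core, and their negations form a $(k,n+1)$-core. Using the first in $\lfloor m/2\rfloor$ views and the second in the rest gives

$$\Phi_{[m]}\ge k^{\lceil m/2\rceil}(n+1)^{\lfloor m/2\rfloor}.$$

Eqn. (4) completes the proof. ■

In these regimes, a second view improves the minimax risk by at most a constant factor, and a third squares it up to constants. In the hard distributions of case (b), every view has score exactly $y\gamma$. The lower bound therefore holds even when the targets satisfy the linear consistency constraints $\langle w^1,x^1\rangle=\langle w^2,x^2\rangle$ of Zhu et al. (2015).

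Finally, we compare with early fusion. Call a learner *rotation invariant* if it uses only the training labels and the inner products among the concatenated training and test vectors. This includes SVMs with linear, polynomial or Gaussian kernels. The use of this invariance for lower bounds follows Ng (2004).

**Theorem 12** *Let all views use the $\gamma$-margin class, with $d\ge2$ and $\gamma\le1/(3m)$. For every $n$, there is a distribution satisfying Assumptions 1 and 2 on which every rotation invariant learner has risk at least $1/(2e(2n+1))$.*

**Proof** Put $\tau=1/(2m)$. Given $y$, every view equals $y\tau e_1$, except that with probability $p=1/(2n+1)$ the first view equals $y(-(m-1)\tau e_1+e_2/2)$. All these vectors lie in the unit ball. The classifier $w=(e_1+e_2)/\sqrt2$ gives each the score $y\tau/\sqrt2$, and $\tau/\sqrt2\ge\gamma$.

With probability $p(1-p)^{2n}\ge p/e$, the test example is exceptional and no training example is. Its inner product with each training vector is then $\pm(-(m-1)\tau^2+(m-1)\tau^2)=0$, and its norm does not depend on $y$. On this event the learner receives the same input for both test labels. For one of them, it errs with conditional probability at least $1/2$. ■

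For fixed $m\ge3$ and such a fixed $\gamma$, these learners need $\Omega(1/\epsilon)$ examples to guarantee risk $\epsilon$. The one-pass vote needs only $O(\epsilon^{-1/\lceil m/2\rceil})$.

## 8. Conclusions

For binary classification from sufficient and conditionally independent views, we have characterized the minimax risk of arbitrary classes within a constant factor per view. For VC classes, adding separately trained scores is optimal up to factors logarithmic in the VC dimensions, for every set of available views, and two star numbers per view determine the exponent of the learning curve.

We do not know whether the logarithmic loss of late fusion can be removed in general, or whether every VC class admits the optimal rate in one pass with bounded storage. It also remains to characterize the high-probability risk, and to treat views that are noisy or individually insufficient.
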